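# No Finite Width Maximizes the Adversarial Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a homogeneous network is implicitly biased towards a large margin on adversarial examples. We ask how wide a two-layer ReLU network must be for this margin to reach its largest possible value. Without perturbations, $n+1$ neurons suffice for $n$ examples. We prove that with perturbations of arbitrarily small radius, every finite width can be insufficient, even when a linear classifier is already robust. For $\ell_p$ perturbations with $1<p<\infty$, this happens on six points in the plane, where width $m$ falls short of the optimal margin by $e^{-\Theta(m)}$. For $\ell_\infty$ perturbations, the shortfall on a single finite dataset can follow a power law, and we determine all possible exponents: the rate $\Theta(m^{-\alpha})$ occurs if and only if $\alpha>1/2$.

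## 1 Introduction

Neural networks that classify natural inputs accurately can be misled by very small perturbations of those inputs (Szegedy et al., 2014). The standard defense is adversarial training (Madry et al., 2018). For examples $x_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$, it aims to solve

$$\min_W\ \frac1n\sum_{i=1}^n\ \max_{\|\delta_i\|_p\le\epsilon}\ell\big(y_if(x_i+\delta_i;W)\big),\tag{1}$$

where $f$ is the network and $\ell$ is a decreasing loss.

The solutions favored by (1) are described by margins. Li et al. (2020) showed this for linear classifiers. Lyu & Zhu (2022) treated homogeneous networks with scale invariant attacks. Under regularity and separability assumptions, they identified the limit directions as KKT points of the problem of maximizing the margin of adversarial examples.

A separate line of work studies why robustness needs large networks. It bounds the size required to interpolate with a small Lipschitz constant (Bubeck et al., 2021; Bubeck & Sellke, 2021; Shmalo, 2026) or to fit a dataset robustly (Li et al., 2022; Egosi et al., 2025). These are finite thresholds that depend on the amount of data. They do not say whether more neurons keep improving the margin on one fixed dataset.

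Standard training is also biased towards large margins (Soudry et al., 2018; Wei et al., 2019; Lyu & Li, 2020; Chizat & Bach, 2020), and there the role of width is settled. By Carathéodory's theorem, a two-layer network with $n+1$ neurons attains the best margin available at any width (Rosset et al., 2007; Bach, 2017). This *representer theorem* underlies the exact convex formulation of Pilanci & Ergen (2020), whose approach Bai et al. (2022) adapted to adversarial training. Finer sparsity results are given by de Dios & Bruna (2020) and Del Grande et al. (2026).

Our goal is to decide whether adversarial training has a representer theorem. Its input is still only $n$ points and a radius, but each point now imposes a constraint on a whole ball.

### 1.1 Our Contribution

We answer two questions. First, *does the best adversarial margin stop increasing at some finite width?* Second, if it does not, *how slowly can it approach its limit?*

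**Theorem 1** (Informal). *For arbitrarily small radii, there are finite, robustly linearly separable datasets on which every two-layer ReLU network is beaten in normalized adversarial margin by a wider one. Six points in the plane suffice for $\ell_2$ perturbations. For $\ell_\infty$ perturbations, the gap at width $m$ can be of order $m^{-\alpha}$ for every $\alpha>1/2$, and for no other $\alpha$.*

We know of no earlier example in which the supremum over widths is unattained. The two cases have different mechanisms. With round balls, optimal neurons and worst-case perturbations interlace in an infinite sequence. With cubes, the faces impose a functional equation whose solution is self-similar.

**Organization.** Section 2 fixes the setting. Section 3 states the results, Section 4 illustrates the first mechanism, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Preliminaries

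**Notations.** We write $|\cdot|$ for the Euclidean norm and $v\cdot z$ for the inner product. Signs $\pm$ are identified with $\pm1$, and $\sigma_s(t)=(t+s|t|)/2$. Thus $\sigma_+$ is the ReLU and $\sigma_-(t)=\min(t,0)$. For a positively homogeneous function $V$, let $\|V\|=\max_{|\xi|=1}|V(\xi)|$. Implied constants never depend on the width.

We study the networks $f(x;W)=\sum_{j=1}^m a_j\sigma_+(w_j\cdot x)$, with $\|W\|_2^2=\sum_j(a_j^2+|w_j|^2)$.

**Definition 1** (Maximum adversarial margin).

$$\Gamma_m=\max_{\|W\|_2\le1}\ \min_i\ \min_{\|\delta\|_p\le\epsilon}y_if(x_i+\delta;W),\qquad \Gamma_\infty=\sup_m\Gamma_m .$$

This is the margin problem of Lyu & Zhu (2022, Theorem 5) with the inner maximization solved exactly.

**Definition 2** (Admissible dataset). *A dataset is admissible if all $|x_i|\le1$ and some $u$ satisfies $y_iu\cdot(x_i+\delta)>0$ for all $i$ and all $\|\delta\|_p\le\epsilon$.*

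Two neurons represent a linear function, so they already fit an admissible dataset robustly.

It is convenient to put $s_j=\operatorname{sgn}a_j$ and $v_j=a_jw_j$. From now on, a *network* is a finite or countable list of neurons $(s_j,v_j)$ with $\operatorname{cost}(f)=\sum_j|v_j|<\infty$. Set

$$f^y(z)=\sum_j\sigma_{ys_j}(v_j\cdot z),\qquad\text{so that}\qquad yf(x)=f^y(yx).$$

We describe a dataset by its balls $Z_i=\{y_ix_i+\delta:\|\delta\|_p\le\epsilon\}$ and their labels $y_i$. A network is *feasible* if $f^{y_i}\ge1$ on $Z_i$ for every $i$.

Let $C_m$ be the least cost of a feasible network with at most $m$ neurons. Balancing $|a_j|=|w_j|$ gives $\Gamma_m=1/(2C_m)$. On an admissible dataset, $\Gamma_\infty-\Gamma_m$ is therefore comparable to $C_m-\inf_{m'}C_{m'}$ for $m\ge2$. Dividing the examples and $\epsilon$ by a common constant divides every $\Gamma_m$ by that constant.

We use two published results.

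**Fact 1** (Siegel, 2023, Theorem 1; Matoušek, 1996, for $k\ge4$). *Let $V(\xi)=\sum_l|p_l\cdot\xi|$ on $\mathbb R^{k+1}$, with $\sum_l|p_l|<\infty$. Some sum $V'$ of the same form with at most $m$ terms satisfies $\|V-V'\|\le C(k)\,m^{-\frac12-\frac3{2k}}\sum_l|p_l|$.*

**Fact 2** (Bourgain et al., 1989; see also Bach, 2017, Appendix D). *The operator $g\mapsto\int_{S^k}|v\cdot\xi|\,g(\xi)\,d\xi$ multiplies spherical harmonics of even degree $j$ by a scalar whose modulus is comparable to $(1+j)^{-(k+3)/2}$, with constants depending only on $k$.*

## 3 Main Results

Both constructions produce an infinite network together with a dual certificate of its optimality. The following lemma is the usual complementary slackness identity, in the form we need.

**Lemma 1** (Certificate). *Let $f_*$ be feasible, and let $\mu_+,\mu_-$ be nonnegative measures on $\mathbb R^d$ with finite first moments. Put*

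$$\Phi^s(v)=\sum_{y=\pm}\int\sigma_{ys}(v\cdot z)\,d\mu_y(z).$$

*Suppose that:*

1. *for $\mu_y$-almost every $z$, we have $f_*^y(z)>0$ and $z/f_*^y(z)$ lies in a ball of label $y$;*
2. *$\Phi^s(v)\le|v|$ for all $(s,v)$, with equality at every neuron of $f_*$.*

*Then every feasible network $f$, with neurons $(s_j,v_j)$, satisfies*

$$\operatorname{cost}(f)-\operatorname{cost}(f_*)=\sum_j\big(|v_j|-\Phi^{s_j}(v_j)\big)+\sum_y\int(f^y-f_*^y)\,d\mu_y,\tag{2}$$

*and all summands and integrands on the right are nonnegative.*

We call the left side of (2) the *excess* of $f$.

### 3.1 Adversarial Margin under $\ell_p$ Perturbations, $1<p<\infty$

Write $T_h(r;t)=h(r)+h'(r)(t-r)$ for the tangent line of $h$ at $r$. In our planar construction, the optimality conditions locate each worst-case perturbation from its two neighboring neurons. They also locate each neuron from its two neighboring perturbations. Both conditions take the form (3) below.

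**Lemma 2** (Infinite interlacing). *Let $h_j$, $j\in\mathbb Z$, be $C^2$ functions near $0$ with $h_{j+4}=h_j$ and $h_j(0)=h_j'(0)=0<h_j''(0)$. There is $\Lambda$ such that, for every small $\eta>0$, some positive sequence $(r_j)_{j\ge0}$ satisfies $r_0\le\eta$, $\ 3/2\le r_j/r_{j+1}\le\Lambda$, and*

$$T_{h_{j-1}}(r_{j-1};r_j)+T_{h_{j+1}}(r_{j+1};r_j)=0\qquad(j\ge1).\tag{3}$$

**Theorem 2** (No finite width is optimal). *Let $1<p<\infty$. For every sufficiently small $\epsilon>0$, there is an admissible dataset of six points in $\mathbb R^2$ such that $\Gamma_m<\Gamma_\infty$ for all $m$. More precisely, $\Gamma_\infty-\Gamma_m=e^{-\Theta(m)}$ as $m\to\infty$.*

**Remark.** For $p=2$, these datasets satisfy the radius condition under which adversarial training of deep linear networks selects the ordinary max-margin direction (Lyu & Zhu, 2022, Theorem 2). One ReLU layer thus turns a support vector machine into a problem with no finite solution. The accumulating kinks resemble chattering in optimal control (Fuller, 1960; Robbins, 1980), which guided the construction.

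### 3.2 Adversarial Margin under $\ell_\infty$ Perturbations

Approximation theory limits how slowly the gap can close. The next statement is a direct consequence of Fact 1.

**Theorem 3** (Universal rate). *For every $p\in[1,\infty]$, every $\epsilon\le1$ and every dataset in the unit ball of $\mathbb R^d$, we have $\Gamma_\infty-\Gamma_m\le C(d)\,m^{-\frac12-\frac3{2d}}$.*

This bound makes no use of the finiteness of the dataset. Nevertheless, finitely many cubes can force the network to approximate a function that is nearly as hard as Fact 1 allows.

Given $\alpha>1/2$, choose $k\equiv1\pmod4$ so large that $\beta:=2^{(k+3)/2-k\alpha}<1$, and put $N=2^k$. Let $A_1,\dots,A_N$ be the linear maps

$$(v_0,v')\mapsto\frac\beta N\Big(v_0,\frac{v'+v_0\iota}2\Big),\qquad\iota\in\{0,1\}^k,$$

of $\mathbb R\times\mathbb R^k$. With the dyadic grids $G_L=2^{-L}\{0,\dots,2^L-1\}^k$, define

$$V_*(\xi)=\sum_{L\ge0}\Big(\frac\beta N\Big)^L\sum_{x\in G_L}|(1,x)\cdot\xi|,\qquad \mathcal RV(\xi)=V(\xi)-\sum_{i=1}^NV(A_i^T\xi)-|\xi_0|.$$

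This is a self-similar construction in the manner of Hutchinson (1981).

**Lemma 3** (A rigid function that is hard to approximate).

1. *$\mathcal RV_*=0$, and $\|V-V_*\|=O(\|\mathcal RV\|)$ for every continuous positively homogeneous $V$.*
2. *The least value of $\|V-V_*\|$ over sums $V(\xi)=\sum_{l=1}^m|p_l\cdot\xi|$ is $\Theta(m^{-\alpha})$.*

We build a dataset on which every feasible network of excess $\mathcal E$ yields such a sum with $\|\mathcal RV\|=O(\mathcal E)$. This gives our main theorem.

**Theorem 4** (All power laws). *Let $p=\infty$ and $\alpha>1/2$. There are $n$ and $d$, depending only on $\alpha$, such that for every sufficiently small $\epsilon>0$ some admissible dataset of at most $n$ points in $\mathbb R^d$ has*

$$\Gamma_\infty-\Gamma_m=\Theta(m^{-\alpha}).$$

*By Theorem 3, no dataset has this rate with $\alpha\le1/2$.*

**Corollary 1.** *For the datasets of Theorems 2 and 4:*

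1. *For each $m$, the inequality $\Gamma_m<\Gamma_\infty$ holds on an open neighborhood of the dataset. Hence no width depending only on $n,d,p,\epsilon$ is sufficient, even for almost every dataset.*
2. *On every finite set of adversarial examples, the standard maximum margin over all widths is strictly larger than $\Gamma_\infty$. Hence no finite data augmentation reproduces the adversarial margin problem.*

**Remark 1.** The lower bounds hold for all parameters of a given width. They therefore apply to the true adversarial margin reached by any optimizer, initialization or training attack.

**Remark 2.** The datasets are designed, and the constants depend on them and may be very small. We do not claim that infinite width is needed for typical data.

## 4 Numerical Illustration

A hand calculation shows why the kinks in Theorem 2 never end. It is not used in the proofs.

To leading order, the network near the accumulation point is a piecewise linear function confined to $|F(t)|\le t^2$. A kink at $t$ with slope change $a$ costs $|a|t^2$. Start on the tangent to the upper parabola at $t=1$ and move towards $0$.

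Switching to the tangent of the lower parabola at $x$ takes one kink, at $t=(1+x^2)/(2+2x)$, with slope change $2+2x$. The remaining problem is a copy of the original with costs scaled by $x^3$. So the best such path with $m$ kinks has cost

$$c_1=\tfrac12,\qquad c_m=\min_x\Big[\frac{(1+x^2)^2}{2(1+x)}+c_{m-1}x^3\Big].$$

Stopping corresponds to $x=0$, where the bracket has derivative $-1/2$. A small overshoot followed by another kink is therefore always cheaper than stopping. One finds $c_2\approx0.4545$, while the infinite path with constant ratio $x\approx0.1896$ costs about $0.4542$.

## 5 Conclusion

The margin problem behind adversarial training has no representer theorem. On a fixed finite dataset, width can keep improving the margin forever, and under $\ell_\infty$ perturbations it can do so at every power rate faster than $m^{-1/2}$. Two questions remain open here: whether $\ell_2$ perturbations also admit power laws, and whether a single open set of datasets can require infinite width.

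## A Proofs of Lemma 1 and Section 3.1

### A.1 Proof of Lemma 1

By Fubini's theorem, every network satisfies $\sum_j\Phi^{s_j}(v_j)=\sum_y\int f^y\,d\mu_y$. For $f_*$, the left side equals $\operatorname{cost}(f_*)$. Subtracting the two identities gives (2). The summands are nonnegative by condition 2. Feasibility of $f$ at $z/f_*^y(z)$ and homogeneity give $f^y(z)\ge f_*^y(z)$. ∎

### A.2 Proof of Lemma 2

Let $c_j=h_j''(0)$, and choose $\Lambda>2$ with $\Lambda^2/2-\Lambda>\max c_j/\min c_j$. Put $r_{j+1}=xr_j$ and $r_{j-1}=Xr_j$, where $x\in(0,1]$ and $X\in[3/2,\Lambda]$. As $r_j\to0$, the left side of (3) divided by $r_j^2$ equals

$$c_{j-1}(X-X^2/2)+c_{j+1}(x-x^2/2)+o(1),$$

uniformly in $x$ and $X$. This is positive at $X=3/2$ and negative at $X=\Lambda$. So any small pair $0<r_{j+1}\le r_j$ extends one step backwards, with ratio in $[3/2,\Lambda]$.

Start from a tiny pair $r_0=r_1$. Extend backwards, four steps at a time, until the first term lies in $[\eta\Lambda^{-4},\eta]$. Shift the indices by a multiple of four so that this term is $r_0$.

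As the starting pair tends to zero, these finite sequences become arbitrarily long. A diagonal subsequence converges termwise. Its limit is positive and satisfies (3) and the ratio bounds. ∎

### A.3 Proof of Theorem 2

Put

$$z(t)=(1,-t),\qquad\omega(\tau)=\frac{(\tau,1)}{\sqrt{1+\tau^2}},\qquad u=\omega(0),\qquad\phi(t)=\sqrt{1+t^2}-1.$$

Then $\omega(\tau)\cdot z(t)$ has the sign of $\tau-t$, and

$$(\omega(\tau)-u)\cdot(t,1)=T_\phi(\tau;t).\tag{4}$$

We choose three small parameters in the order $\kappa,\epsilon,\eta$. Congruences are modulo $2$.

**Step 1: two special balls.** Let $g_+=(4\kappa,1)$ and $g_-=(\kappa,1)$. For $y=\pm$, let $Z_y$ be the ball of radius $\epsilon$ in the half-plane $\{g_y\cdot z\ge1\}$ that touches the boundary line on the ray through $z(0)$. Give it label $y$. For small $\epsilon$, it lies in the cone spanned by the $z(t)$ with $|t|<\kappa/2$.

For $t$ near $0$, let $z(t)/\psi_y(t)$ be the first point of $Z_y$ on the ray through $z(t)$. Put $h_y(t)=g_y\cdot z(t)-\psi_y(t)$.

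Both coordinates of $g_y$ are nonzero, so the $\ell_p$ sphere is smooth with nonzero curvature at the touching point. The ray is transversal to it there. Hence $h_y$ is smooth and $h_y(0)=h_y'(0)=0<h_y''(0)$.

Let $D_y(t)=(th_y'(t)-h_y(t),\,h_y'(t))$, so that

$$D_y(t)\cdot z(\tau)=-T_{h_y}(t;\tau).\tag{5}$$

Then $\tau\mapsto(g_y+D_y(t))\cdot z(\tau)$ is the tangent line of $\psi_y$ at $t$. Thus $\{(g_y+D_y(t))\cdot z=1\}$ is tangent to $Z_y$ at $z(t)/\psi_y(t)$. For small $t$, convexity gives

$$(g_y+D_y(t))\cdot z\ge1\qquad(z\in Z_y).\tag{6}$$

**Step 2: the network.** Apply Lemma 2 to the periodic sequence $\phi,h_+,\phi,h_-,\dots$, and name the resulting terms $\tau_2,t_2,\tau_3,t_3,\dots$. For $k\ge2$, put $D_k=D_{(-1)^k}(t_k)$. Define

$$v_2=0,\qquad v_l=D_{l-1}+D_l\quad(l\ge3),$$

$$v_0=g_+-\sum_{l\ge4\text{ even}}v_l,\qquad v_1=g_--\sum_{l\ge3\text{ odd}}v_l.$$

For $l\ge3$, equations (3) and (5) give $v_l\perp z(\tau_l)$. The second coordinate of $v_l$ is positive, so $v_l$ is a positive multiple of $\omega(\tau_l)$.

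Since $\sum_{l\ge3}|v_l|=O(\eta)$, the vectors $v_0,v_1$ are positive multiples of $\omega(\tau_0),\omega(\tau_1)$, where $\tau_0=4\kappa+O(\eta)$ and $\tau_1=\kappa+O(\eta)$. Let $f_*$ have the neurons $((-1)^l,v_l)$, $l\ge0$, and write $\omega_l=\omega(\tau_l)$.

**Step 3: the measures and four more balls.** Define

$$\zeta_k=(\omega_k-u)+(\omega_{k+1}-u)\quad(k\ge0),\qquad \zeta_+=u-\sum_{k\text{ odd}}\zeta_k,\qquad\zeta_-=u-\sum_{k\text{ even}}\zeta_k.$$

Let $\mu_y$ have unit masses at $\zeta_y$ and at every $\zeta_k$ with $(-1)^k=y$.

Each $\zeta_k$ has positive first coordinate. By (3) and (4), it is a positive multiple of $z(t_k)$ when $k\ge2$. Define $t_0,t_1$ by the same property. As $\eta\to0$, they tend to $1.7\kappa+O(\kappa^3)$ and $0.5\kappa+O(\kappa^3)$. Therefore

$$\tau_0>t_0>\tau_1>t_1>\tau_2>t_2>\cdots.\tag{7}$$

Also $\sum_k|\zeta_k|\le2\sum_l\tau_l\le1/2$, so $\omega_l\cdot\zeta_\pm>1/4$ for all $l$. Up to errors $O(\kappa^3)+O(\eta)$,

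$$f_*^+(z(t_0))=2.3\kappa-0.7\kappa>0,\qquad f_*^-(z(t_1))=0.5\kappa>0.$$

Moreover, $f_*^y(\zeta_y)=g_y\cdot\zeta_y>0$.

Thus each of $\zeta_0,\zeta_1,\zeta_+,\zeta_-$, with its label $y$, has a conic neighborhood on which $f_*^y$ is linear and positive. For small $\eta$, the size of this neighborhood is bounded below in terms of $\kappa$ alone. Place a ball of radius $\epsilon$ and label $y$ in $\{f_*^y\ge1\}$, tangent to the level line at $\zeta/f_*^y(\zeta)$. It fits when $\epsilon$ is small in terms of $\kappa$.

We now have six balls. Their touching points have positive inner product with $(1,1)$, so the balls do too when $\epsilon$ is small. Their centers are bounded in terms of $\kappa$. Rescaling by a constant independent of $\epsilon$ makes the dataset admissible.

**Step 4: feasibility and condition 1.** For $k\ge2$ and $y=(-1)^k$, telescoping gives

$$g_k:=\sum_{l\le k,\ l\equiv k}v_l+\sum_{l>k,\ l\not\equiv k}v_l=g_y+\sum_{l>k}(-1)^{l-k-1}v_l=g_y+D_k.$$

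Let $z\in Z_y$. Consider the neurons of sign $-y$ with $v_l\cdot z<0$. These have $l\ge3$. Either there are none, or they are exactly those with $l>k$, $l\not\equiv k$, for some $k\ge2$ with $(-1)^k=y$.

For the neurons of sign $y$, we may use either $\sigma_+(t)\ge t$ or $\sigma_+(t)\ge0$. This gives $f_*^y(z)\ge g_y\cdot z$ in the first case and $f_*^y(z)\ge g_k\cdot z$ in the second. Both are at least $1$ by (6), so $f_*$ is feasible.

By (7), for $k\ge2$ and $y=(-1)^k$ we have $f_*^y(z(t_k))=g_k\cdot z(t_k)=\psi_y(t_k)$. Hence $\zeta_k/f_*^y(\zeta_k)\in Z_y$. Together with Step 3, this is condition 1 of Lemma 1.

**Step 5: condition 2.** For $s=(-1)^l$, another telescoping sum gives

$$\zeta_s+\sum_{k\ge l,\ k\equiv l}\zeta_k+\sum_{k<l,\ k\not\equiv l}\zeta_k=u+\sum_{k\ge l}(-1)^{k-l}\zeta_k=\omega_l.\tag{8}$$

By (7), the left side lists exactly the terms that are active in $\Phi^s(\omega_l)$. So $\Phi^s(\omega_l)=1$.

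Now let $(s,v)$ be arbitrary. If $v\cdot u\le0$ or $v\cdot\zeta_s\le0$, then $\sigma_+(v\cdot\zeta_s)\le|v|\sum_{(-1)^k=-s}|\zeta_k|$. Hence $\Phi^s(v)\le|v|\sum_k|\zeta_k|\le|v|$.

Otherwise $v\cdot z(t_k)$ increases with $k$. The indices of label $s$ with $v\cdot\zeta_k>0$ then form a tail $\{k\ge l,\ k\equiv l\}$, or there are none. In the first case, use $\sigma_-(t)\le t$ or $\sigma_-(t)\le0$ on the terms of label $-s$ to match (8). This gives $\Phi^s(v)\le v\cdot\omega_l\le|v|$. In the second case, the same argument gives $\Phi^s(v)\le v\cdot u\le|v|$.

**Step 6: the rate.** Let $f$ be feasible, with $m$ neurons and excess $\mathcal E$. The function $F(t)=f^+(z(t))$ has at most $m$ breakpoints. It is therefore affine on $[t_{k+2},t_k]$ for some even $k$ with $2\le k\le2m+2$.

The first coordinate of $\zeta_j$ is at least $t_j/2$. By (2) and the ratio bounds, $F-\psi_+=O(\mathcal E/t_k)$ at both endpoints of this interval. At its midpoint, feasibility gives $F\ge\psi_+$. Since $\psi_+''$ is bounded above by a negative constant, it follows that $(t_k-t_{k+2})^2=O(\mathcal E/t_k)$. Thus

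$$\mathcal E=\Omega(t_k^3)=\Omega(\Lambda^{-12m}).$$

Conversely, keeping the first $m$ neurons of $f_*$ changes its values on the balls by $O((2/3)^{2m})$. Rescaling restores feasibility with an excess of the same order. So $C_m-\operatorname{cost}(f_*)=e^{-\Theta(m)}$, which proves the theorem. ∎

## B Proofs of Section 3.2

### B.1 Proof of Theorem 3

Put $\eta=m^{-\frac12-\frac3{2d}}$. Take a finite network of cost at most $1/2$, and let $v_l$ be its neurons of one sign. Apply Fact 1 in $\mathbb R^{d+1}$ to $\sum_l\big|v_l\cdot x+|v_l|b\big|$. We obtain an $m$-term sum $\sum_l|v_l'\cdot x+b_l'b|$ within $O(\eta)$ of it, and we may assume $b_l'\ge0$.

Taking $b=0$ shows that $\sum|v_l'\cdot x|=\sum|v_l\cdot x|+O(\eta|x|)$. Averaging over unit $x$ gives $\sum|v_l'|=\sum|v_l|+O(\eta)$. Taking $(x,b)=(0,1)$ gives $\sum b_l'=\sum|v_l|+O(\eta)$. For $b=1$ and $|x|=1$,

$$\sum v_l'\cdot x+\sum b_l'\le\sum|v_l'\cdot x+b_l'|\le\sum v_l\cdot x+\sum|v_l|+O(\eta).$$

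Hence $\sum v_l'=\sum v_l+O(\eta)$.

Do this for both signs. Since $\sigma_s(t)=(t+s|t|)/2$, we get a network of width $2m$ whose cost and values on the balls differ from the original ones by $O(\eta)$. Rescaling it to cost at most $1/2$ gives $\Gamma_{2m}\ge\Gamma_\infty-O(\eta)$, with a constant depending only on $d$. ∎

### B.2 Proof of Lemma 3

*Part 1.* The $N^L$ products of $L$ of the maps $A_i$ are

$$(v_0,v')\mapsto(\beta/N)^L(v_0,\,2^{-L}v'+v_0x),\qquad x\in G_L.$$

This gives $\mathcal RV_*=0$. It also shows that the operator norms of these products sum to $O(\beta^L)$. The difference $H=V-V_*$ satisfies $H=\mathcal RV+\sum_iH\circ A_i^T$. Iterating gives $\|H\|=O(\sum_L\beta^L\|\mathcal RV\|)$.

*Part 2, upper bound.* Keep the levels of $V_*$ up to $L$. Approximate the remainder, whose mass is $O(\beta^L)$, with $N^L$ terms by Fact 1. This uses $O(N^L)$ terms and has error $O(\beta^L2^{-L(k+3)/2})=O(N^{-L\alpha})$.

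*Part 2, lower bound.* We adapt the spherical harmonic argument of Bourgain et al. (1989). Let $L$ be the least integer with $N^L\ge2m$. The directions of $\pm(1,x)$, $x\in G_L$, are the centers of disjoint spherical caps of radius comparable to $2^{-L}$. At least half of these antipodal pairs of caps contain none of the directions of the $p_l$.

Let $\varphi\ge0$ be an even sum of smooth bumps on these empty caps, equal to $1$ at their centers, with derivatives of order $j$ bounded by $O(2^{Lj})$. By Fact 2, we can write $\varphi(v)=\int|v\cdot\xi|g(\xi)\,d\xi$ with

$$\|g\|_{L^2}=O\big(\|(1-\Delta_{S^k})^{(k+3)/4}\varphi\|_{L^2}\big)=O(2^{L(k+3)/2}).$$

Here $(k+3)/4$ is an integer.

A term $|p\cdot\xi|$ integrates against $g$ to $|p|\varphi(p/|p|)\ge0$. So $\int Vg=0$, while level $L$ alone gives $\int V_*g\ge\beta^L/2$. Hence

$$\|V-V_*\|=\Omega(\beta^L2^{-L(k+3)/2})=\Omega(m^{-\alpha}).\qquad∎$$

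### B.3 Proof of Theorem 4

We first build a certificate that confines the neurons to prescribed subspaces. We then place cubes whose faces tie those neurons to the equation $\mathcal RV=0$. The parameters $\kappa,\tau,\epsilon,r,\lambda$ are chosen in this order, each sufficiently small in terms of the earlier ones. Put $\delta=\epsilon/2$ and $\theta=\sqrt{1-r^2}$.

#### B.3.1 Subspaces

Let $X=X_0\oplus\dots\oplus X_N$, where each $X_i=\mathbb R^{k+1}$. Define maps into $X$ by

$$U_0v=(v,\dots,v),\qquad U_iv=(A_iv,0,\dots,0,v,0,\dots,0)\quad(1\le i\le N),$$

with $v$ in block $i$. Let $H_j$ be the range of $U_j$. Let $H_{N+1}=\mathbb Re$, where $e$ is the first coordinate vector of $X_0$. We call the indices $0,\dots,N+1$ *clusters*, and give them signs $s_0=+$ and $s_j=-$ for $j\ge1$.

Call a function a *cosine transform* if it equals $\int|v\cdot\xi|\,d\rho(\xi)$ for a finite signed measure $\rho$ on the unit sphere. Each $n_j(v)=|U_jv|$ is one, because it is a constant times the mean of $|v\cdot U_j^Tx|$ over unit $x$. Define

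$$\Psi_0=\sum_A(n_0+\dots+n_N)\circ A,\qquad\Psi_i=-n_i-\Psi_0\circ A_i\quad(1\le i\le N),$$

where $A$ runs over all finite products of the $A_i$, including the identity. The norms of these products are summable, so every $\Psi_i$ is a cosine transform.

We have $\Psi_0=\sum_jn_j+\sum_i\Psi_0\circ A_i$, and hence $\sum_{i=0}^N\Psi_i=n_0$. The function $\Psi(x)=\sum_i\Psi_i(x^{(i)})$, where $x^{(i)}$ is block $i$ of $x$, therefore satisfies

$$s_j\Psi(x)=|x|\qquad(x\in H_j,\ 0\le j\le N).\tag{9}$$

Add further indices $(i,+)$ and $(i,-)$ for $0\le i\le N$. We call them *guides* and give them all the sign $+$. There are $J=3N+4$ indices in total.

Let $\mathbb R^d=Y\oplus X$ with $Y=\mathbb R^{J+1}$. Write $\mathbf 1_Y,\mathbf 1_X,\mathbf 1_{X_i}$ for the all-ones vectors of these coordinate blocks, and put $u=\mathbf 1_Y/\sqrt{J+1}$.

Take $J$ unit vertices of a regular simplex centered at $0$ in $Y\cap u^\perp$. Their pairwise inner products are $-1/J$. Tilting those assigned to guides slightly gives unit vectors $b_j\perp u$ such that:

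- $b_j\in Y$ for clusters, and the $X$-component of $b_{(i,\pm)}$ is $\pm\kappa\mathbf 1_{X_i}$;
- $b_j\cdot b_{j'}\le-1/(2J)$ for $j\ne j'$;
- $u$ and the $Y$-components of the $b_j$ form a basis of $Y$.

Put $\omega_j=(u+\tau b_j)/\sqrt{1+\tau^2}$. For clusters, put $M_j=\mathbb R\omega_j\oplus H_j$.

#### B.3.2 A certificate with finitely many tight directions

Again let $\phi(t)=\sqrt{1+t^2}-1$. Let $B$ be the continuous piecewise linear function with breakpoints

$$(t_1,t_2,t_3,t_4)=(\tau-2\tau^2,\ \tau-\tau^2,\ \tau+\tau^2,\ \tau+2\tau^2)$$

that vanishes outside $[t_1,t_4]$ and equals $T_\phi(\tau;\cdot)$ on $[t_2,t_3]$. Then $0\le B\le\phi$, with $B=\phi$ only at $0$ and $\tau$. As $\tau\to0$, we have $\max B\sim\tau^2/2$ and the slopes stay bounded.

Since $B$ has compact support, $B(t)=\sum_a\pi_a|t-t_a|$, where $2\pi_a$ is the slope change at $t_a$. Define

$$E_0(v)=\sum_js_j\sum_{a=1}^4\pi_a|(t_au-b_j)\cdot v|=|u\cdot v|\sum_js_jB\Big(\frac{b_j\cdot v}{u\cdot v}\Big).$$

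This vanishes when $u\cdot v=0$.

**Lemma 4.** *For unit $v$, we have $u\cdot v+sE_0(v)\le1$. Equality holds exactly at the pairs $(s,v)=(\pm,u)$ and $(s_j,\omega_j)$. Near each such pair $(s,\omega)$, the left side equals $\omega\cdot v$.*

*Proof.* If $u\cdot v\le0$, the left side is at most $0$, because $J\max B\le1$. Otherwise rescale to $v=u+x$ with $x\perp u$. We must compare $sE_0(v)$ with $\phi(|x|)$. Let $q$ be the number of indices with $B(b_j\cdot x)\ne0$.

If $q\le1$, then $B\le\phi$ gives $sE_0(v)\le\phi(|x|)$. Equality requires $x=0$, or $x=\tau b_j$ and $s=s_j$.

If $q\ge2$, the sum of the corresponding $b_j$ has squared norm at most $q(1-\frac1{2J})$. Its inner product with $x$ is at least $qt_1$. So $|x|^2\ge qt_1^2/(1-\frac1{2J})$, and $\phi(|x|)>q\max B$ for small $\tau$.

Near $x=0$, all terms of $E_0$ vanish. Near $x=\tau b_j$, only term $j$ survives, and $1+T_\phi(\tau;b_j\cdot x)=\omega_j\cdot v$. ∎

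#### B.3.3 Turning tight directions into tight spheres

By the basis property, we can choose *base points* $c_0,\dots,c_N$ and $c'_0,\dots,c'_{N+1}$ in $Y$ with the following inner products.

| Base point | with $u$ | with $\omega_{j'}$, for a cluster $j'$ | with $\omega_{(i',+)}$ | with $\omega_{(i',-)}$ |
|---|---|---|---|---|
| $c_i$ | $1$ | $0$ | $1$ | $1$ if $i'=i$, otherwise $-1$ |
| $c'_j$ | $1$ | $0$ if $j'=j$, otherwise $1$ | $1$ | $-1$ |

For a base point $c$ and $|\xi|\le\delta$, let

$$P_{c,\xi}(v)=\tfrac12|(c+\xi)\cdot v|+\tfrac12|(c-\xi)\cdot v|-|c\cdot v|=\max(|c\cdot v|,|\xi\cdot v|)-|c\cdot v|.$$

This vanishes near $u$ and near every $\omega_j$ not orthogonal to $c$. It equals $|\xi\cdot v|$ when $v\perp c$.

Write $\Psi_i(x)=\int|\xi\cdot x|\,d\rho_i(\xi)$, with $\rho_i$ on the sphere of radius $\delta$ in $X_i$. Put

$$F=\sum_{i=0}^N\int P_{c_i,\xi}\,d\rho_i(\xi)-\frac{1+\Psi(e)}\delta P_{c'_{N+1},\delta e}.$$

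Then $F$ is Lipschitz and vanishes near $u$ and the guide directions. For every cluster $j$,

$$s_jF(a\omega_j+x)=|x|\qquad\text{if }x\in H_j\text{ and }a\omega_j+x\text{ is near }\omega_j.\tag{10}$$

For $j\le N$, this is (9). For $j=N+1$, it follows from the coefficient of the last term of $F$.

For each cluster, let $\mathcal N_j$ be an orthonormal basis of $M_j^\perp$, and put

$$Q_j=\frac2\delta\big(P_{c'_j,\delta\omega_j}-P_{c'_j,\delta\omega_j/2}\big),\qquad D_j=\sum_{\nu\in\mathcal N_j}\Big(\frac{P_{c'_j,\delta\nu}-P_{c'_j,\delta\omega_j}}\delta+Q_j\Big).$$

Both vanish near $u$ and near $\omega_{j'}$ for $j'\ne j$. Near $\omega_j$,

$$Q_j(v)=\omega_j\cdot v,\qquad D_j(v)=\sum_{\nu\in\mathcal N_j}\max\big(|c'_j\cdot v|/\delta,\,|\nu\cdot v|\big)\ge\operatorname{dist}(v,M_j).$$

In that neighborhood $D_j$ vanishes on $M_j$, since $c'_j\perp M_j$. With $K=1+\operatorname{Lip}(F)$, define

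$$E=E_0+rF-\sum_{j=0}^{N+1}s_j\big((1-\theta)Q_j+rKD_j\big),\qquad\Phi^s(v)=u\cdot v+sE(v).$$

Around the tight pairs of Lemma 4, fix disjoint open caps in $\{\pm\}\times S^{d-1}$. Choose their radius independently of $r$, and so small that all the local statements above hold within that distance of the centers.

**Lemma 5.** *There is $\eta>0$ such that, for all small $r$:*

1. *outside the caps, $\Phi^s(v)\le1-\eta$;*
2. *in the cap of $(\pm,u)$ or of a guide, $\Phi^s(v)$ is the inner product of $v$ with the center;*
3. *in the cap of a cluster $j$, $\Phi^{s_j}(v)\le1-r\operatorname{dist}(v,M_j)$, and $\Phi^{s_j}(\theta\omega_j+rx)=1$ for all unit $x\in H_j$.*

*Proof.* Part 1 follows from Lemma 4, compactness and $\|E-E_0\|=O(r)$. Part 2 holds because $E=E_0$ in those caps.

For part 3, let $a\omega_j+x$ be the projection of $v$ onto $M_j$. By (10) and the choice of $K$,

$$\Phi^{s_j}(v)=\theta a+r\big(s_jF(v)-KD_j(v)\big)\le\theta a+r|x|-r\operatorname{dist}(v,M_j).$$

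Cauchy–Schwarz gives $\theta a+r|x|\le1$. At the stated points, which lie in the cap when $r$ is small, both inequalities are equalities. ∎

It remains to realize $\Phi$ by measures. By construction, $E(v)=\int|z\cdot v|\,d(\rho_+-\rho_-)(z)$ for finite nonnegative measures $\rho_\pm$. They consist of the terms of $E_0$ and additional mass $O(r)$. Add mass $r$ at every base point to both measures, which leaves $E$ unchanged. Put

$$z_*=u-\int z\,d(\rho_++\rho_-),\qquad\mu_y=2\rho_y+(\text{unit mass at }z_*).$$

Then $\sum_y\int\sigma_{ys}(v\cdot z)\,d\mu_y=u\cdot v+sE(v)$, as required.

The supports of $\mu_\pm$ consist of points of three kinds:

- *Ordinary points:* the points $t_au-b_j$ and $z_*$.
- *Vertex points:* the finitely many points $c'_j$ and $c'_j\pm\xi$ occurring in $F,Q_j,D_j$.
- *Face points:* points $c_i+\xi$ with $\xi\in X_i$ and $|\xi|\le\delta$.

An ordinary point has positive inner product with $u$ and nonzero inner product with every $\omega_{j'}$. For $t_au-b_j$, this follows from $t_a>0$, $t_a\ne\tau$ and $b_j\cdot b_{j'}<0$ for $j'\ne j$. For $z_*$, these inner products are $1+O(J\tau)+O(r)$. All of them stay bounded away from zero independently of $\epsilon$, once $r$ is small.

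#### B.3.4 The network and the dataset

Let $V(\xi)=\sum_l|p_l\cdot\xi|$ be either $V_*$ or a finite sum with $\|V-V_*\|\le1$. Averaging over the sphere shows that $\sum_l|p_l|$ is uniformly bounded. Let $f_V$ have the following neurons:

- $(+,u)$ and $(-,u)$;
- $(+,\lambda\omega_j)$ for each guide $j$;
- for each cluster $j\le N$ and each $l$, the two neurons $\big(s_j,\ \lambda^2(\tfrac\theta r|x|\omega_j\pm x)\big)$ with $x=U_jp_l$;
- for $j=N+1$, the same two neurons with $x=e$.

Put $f_*=f_{V_*}$. Lemma 5 gives condition 2 of Lemma 1.

The contribution of a cluster $j\le N$ to $f_V^y(z)$ is

$$\begin{cases}ys_j\lambda^2\,V(U_j^Tz)&\text{if }\omega_j\cdot z=0,\\[2pt] \dfrac{2\theta\lambda^2}r\,\sigma_{ys_j}(\omega_j\cdot z)\sum_l|U_jp_l|&\text{if }\theta|\omega_j\cdot z|\ge r|z|.\end{cases}\tag{11}$$

The same formulas hold for $j=N+1$, with $|e\cdot z|$ in place of $V(U_j^Tz)$ and $1$ in place of the sum.

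Since $f_*^y(z)=u\cdot z+O(\lambda|z|)$, it is positive at points of all three kinds. For **each** label $y=\pm$, write $\hat z=z/f_*^y(z)$ and place cubes of radius $\epsilon$ and label $y$ as follows.

*Ordinary points.* Within distance $2\epsilon\sqrt d$ of $\hat z$, every $\omega_j$ has an inner product of constant sign, and the second case of (11) applies. So $f_*^y$ is linear there. Take a cube that has $\hat z$ as a vertex minimizing this linear function.

*Vertex points.* Near $c'_j$, the table shows which guides are active. The almost everywhere defined partial derivatives of $f_V^y$ are

$$\frac1{\sqrt{J+1}}+O(\lambda)\ \text{ in each coordinate of }Y,\qquad \frac{y\lambda\kappa\tau}{\sqrt{1+\tau^2}}+O(\lambda^2)\ \text{ in each coordinate of }X.$$

Take the cube with center $\hat z+\epsilon(\mathbf 1_Y+y\mathbf 1_X)$. By coordinatewise monotonicity, every $f_V^y$ is minimized on this cube at $\hat z$.

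*Face points.* Near $c_i$, the same derivative formulas hold outside the block $X_i$. The guides contribute nothing in the directions of $X_i$, since $(i,+)$ and $(i,-)$ are both active or both inactive. Take one cube, with center $\hat c_i+\epsilon(\mathbf 1_Y+y\mathbf 1_X-y\mathbf 1_{X_i})$. Every $f_V^y$ attains its minimum over this cube on the face

$$\{\hat c_i+\xi:\ \xi\in X_i,\ \|\xi\|_\infty\le\epsilon\}.$$

On that face, the first case of (11) gives

$$f_V^y(\hat c_i+\xi)=\begin{cases}1+y\lambda^2\,\mathcal RV(\xi)&i=0,\\ 1+y\lambda^2(V(\xi)-V(\xi))=1&i\ge1.\end{cases}\tag{12}$$

Since $\mathcal RV_*=0$, the network $f_*$ is feasible. Moreover, $f_*^y(c_i)\ge1/2$ and $\delta=\epsilon/2$. So each face point, divided by $f_*^y(c_i)$, lies on the corresponding face, where $f_*^y=1$. This proves condition 1 of Lemma 1.

All cubes lie in $\{u\cdot z\ge1/2\}$. Their number and the norms of their centers are bounded independently of $\epsilon$. A fixed rescaling therefore makes the dataset admissible.

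#### B.3.5 Upper bound

The sum $\sum_l|U_jp_l|$ is a constant times the spherical mean of $V\circ U_j^T$. Consequently, replacing $V_*$ by $V$ changes the cost, and both expressions in (11), by $O(\|V-V_*\|)$.

For small $r$, one of the two cases of (11) applies to each cluster at every vertex point and throughout every ordinary cube. The face cubes are covered by (12). Hence $f_V^y\ge1-O(\|V-V_*\|)$ on every cube of label $y$.

Take the $m$-term $V$ from Lemma 3 and rescale $f_V$ to make it feasible. It has $O(m)$ neurons and excess $O(m^{-\alpha})$. Thus $C_m-\operatorname{cost}(f_*)=O(m^{-\alpha})$.

#### B.3.6 Lower bound

Let $f$ be feasible, with $m$ neurons and excess $\mathcal E$. Put $\Delta^y=f^y-f_*^y$. Consider the pairs

$$(c,\xi)=(c_i,\xi)\ \text{ with }\xi\in X_i,\ |\xi|=\delta,\qquad\text{and}\qquad(c,\xi)=(c'_{N+1},\delta e).$$

We placed cubes of both labels at these points, so $\Delta^\pm\ge0$ at $c$ and at $c\pm\xi$. Both measures have mass at least $r$ at $c$, so (2) gives $\Delta^\pm(c)\le\mathcal E/r$.

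The function $\Delta^++\Delta^-$ is linear, because $\sigma_+(t)+\sigma_-(t)=t$. The four nonnegative numbers $\Delta^\pm(c\pm\xi)$ therefore sum to $2\Delta^+(c)+2\Delta^-(c)$, and each is $O(\mathcal E)$.

The second difference $f^+(c+\xi)+f^+(c-\xi)-2f^+(c)$ equals $\sum sP_{c,\xi}(v)$, summed over the neurons $(s,v)$ of $f$. For $f_*$, it equals $0$ at the faces and $-2\lambda^2\delta$ at the last pair. Hence, uniformly in $\xi$,

$$\sum_{(s,v)}sP_{c_i,\xi}(v)=O(\mathcal E),\qquad\sum_{(s,v)}sP_{c'_{N+1},\delta e}(v)=-2\lambda^2\delta+O(\mathcal E).\tag{13}$$

Sort the nonzero neurons according to the position of $(s,v/|v|)$. By (2) and Lemma 5:

- Neurons outside the caps have total norm at most $\mathcal E/\eta$.
- Neurons in the caps of $(\pm,u)$ or of guides contribute nothing to (13).
- Neurons in the cap of cluster $j$ satisfy $\sum\operatorname{dist}(v,M_j)\le\mathcal E/r$.

The functions $P_{c,\xi}$ are uniformly Lipschitz. So, with total error $O(\mathcal E)$, we may delete the first group and project each neuron of the third group onto its $M_j$.

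For $j\le N$, write the projected neurons as $a_l\omega_j+U_jp_l$, and set $V_j(\xi)=\sum_l|p_l\cdot\xi|$. For $j=N+1$, write them as $a_l\omega_{N+1}+q_le$, and set $q=\sum_l|q_l|$. Then (13) says that, for all unit $\xi\in\mathbb R^{k+1}$,

$$V_0(\xi)-V_i(\xi)=O(\mathcal E)\qquad(1\le i\le N),$$

$$V_0(\xi)-\sum_{i=1}^NV_i(A_i^T\xi)-q|\xi_0|=O(\mathcal E),\qquad q=2\lambda^2+O(\mathcal E).$$

Thus $V=V_0/(2\lambda^2)$ has at most $m$ terms and satisfies $\|\mathcal RV\|=O(\mathcal E)$. The two parts of Lemma 3 give $\mathcal E=\Omega(m^{-\alpha})$. Together with B.3.5, this shows $C_m-\operatorname{cost}(f_*)=\Theta(m^{-\alpha})$, which proves Theorem 4. ∎

### B.4 Proof of Corollary 1

A network with $\|W\|_2\le1$ is $\frac12$-Lipschitz in its input. So $\Gamma_m$ and $\Gamma_\infty$ are continuous in the examples, which gives part 1.

For part 2, fix a finite set of adversarial examples. In both constructions, $f_*$ has neurons in infinitely many directions. Hence two neurons $(s,v)$ and $(s,v')$ with different directions have the same pattern of signs on the set. Replacing them by $(s,v+v')$ preserves all values on the set and strictly lowers the cost.

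Truncating and rescaling now gives a finite network with margin at least $1$ on the set and cost below $\operatorname{cost}(f_*)=1/(2\Gamma_\infty)$. Its normalized margin on the set exceeds $\Gamma_\infty$. ∎
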